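\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\DeclareMathOperator{\Cov}{Cov}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\tX}{\widetilde{X}}
\newcommand{\tY}{\widetilde{Y}}
\newcommand{\hF}{\widehat{F}}
\newcommand{\hQ}{\widehat{Q}}
\newcommand{\cover}{Y_t^{(g)}\in\widehat{C}_{t-1}(X_t^{(g)})}

\title{A short proof of coverage for conformal predictions on longitudinal data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the asymptotic conditional coverage theorem for Longitudinal Predictive Conformal Inference (LPCI), due to Batra, Mercuri and Khraishi. The existing argument establishes convergence of an estimated distribution function, then of its quantiles, and finally of the coverage. We replace this chain by one deterministic inequality, obtained from the area of a triangle, and one variance bound. The proof gives an explicit error bound, uniform in the significance level, and the cross-sectional theorem follows by taking an expectation. Strict monotonicity, exchangeability and conditions on the dependence between groups are not needed. The original argument relies on three conditions that its statement does not spell out. We state them, and show by counterexamples that none can simply be deleted. We also prove that one of them is often automatic, and that another, the treatment of the forest weights as constants, is unnecessary for Markov residuals.
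\end{abstract}

\section{Introduction}

Conformal prediction attaches an interval to the output of any regression model, and guarantees its coverage when the data are exchangeable \citep{Vovk}. Longitudinal data, with one time series for each patient, customer or region, are rarely exchangeable in time. They also call for two guarantees: one along each series, and one across the population at a given time \citep{Lin}.

The LPCI method of \citet{Batra} addresses both by fitting a quantile random forest to the pooled residuals of all the series. Its main result \citep[Theorem 2.4]{Batra} says that the conditional coverage of each series tends to the nominal level. The proof splits the error of the forest's distribution function into two terms. The variance of the first is expanded into three sums, and the second is referred to \citet{XuXie}. A further lemma of that paper turns convergence of distribution functions into convergence of quantiles, and the continuous mapping theorem turns this back into a statement about probabilities.

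We show that the quantiles never need to converge. If an estimated $p$-quantile has true level $q$, then a triangle of area $(p-q)^2/2$ fits between the diagonal and the graph of a weighted empirical distribution function on $[0,1]$. The total area between these two curves is an integral, so its expectation can be bounded one point at a time. This treats all quantile levels together, including those that LPCI selects from the data. The bias is bounded for each realisation, so it needs no variance calculation. The groups are combined by the triangle inequality, so no covariance between groups appears. The complete proof is in Appendix~\ref{sec:proofs} and quotes no result about forests or quantiles.

One qualification is needed. Besides its listed hypotheses, the original proof identifies the coverage with an increment of the residual distribution function, needs the weights to concentrate near the query, and treats the weights as constants. We prove the theorem with these three conditions written out. If any one of them is deleted, the resulting statement is false (Section~\ref{sec:examples}).

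\subsection{Related work}

The original argument descends from the consistency proof for quantile regression forests of \citet{Meinshausen}, which \citet{XuXie} adapted to a single dependent series. We keep two of Meinshausen's ideas: transforming each response by its own conditional distribution function, and separating a fluctuation term from a bias term. Later analyses with kernel weights \citep{Lee} and reservoir weights \citep{Neglia} also reach coverage through consistency of the distribution function and then of the quantiles. \citet{Tu} obtain guarantees on panel data for a different algorithm.

Our triangle is a form of the classical bound on the Kolmogorov distance by the square root of the Wasserstein distance \citep[Proposition 1.2]{Ross}. Measuring a quantile by its true level is also standard; see \citet{Zhai} and \citet{Pournaderi} for recent uses in conformal prediction. Wasserstein distances have been used to bound coverage gaps under distribution shift, for instance by \citet{RuiXu}. Our contribution is to use these ideas to bypass the consistency argument.

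\citet{Elie} point out that Meinshausen's proof treats the weights as non-random, and analyse data-dependent forests for independent observations. Our extension to such forests controls all possible leaves at once, following the strategy of \citet{Wager} and \citet{Davis}.

\section{Methodology}

Let $G$ be a fixed finite set of groups, each with observations $(X_s^{(h)},Y_s^{(h)})$ at times $s\geq1$. A point predictor $\hat f$ is fitted on a training period of length $T$, and its residuals are $\hat\epsilon_s^{(h)}:=Y_s^{(h)}-\hat f(X_s^{(h)})$. We want an interval $\widehat C_{t-1}(X_t^{(g)})$ for group $g$ at time $t$, at significance level $\alpha\in(0,1)$. In a \textbf{cross-sectional study} $g$ is a new group and $t\leq T$. In a \textbf{longitudinal study} $g$ is a training group and $t>T$.

\begin{definition}[Asymptotic cross-sectional coverage]
This holds if each $\varepsilon>0$ admits a $T_0$ such that $\Pr(\cover)>1-\alpha-\varepsilon$ for every $t>T_0$ and every test group $g$.
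\end{definition}

\begin{definition}[Asymptotic longitudinal coverage]
This holds for a group $g$ if $\Pr(\cover\mid X_t^{(g)})\to1-\alpha$ in probability as $T\to\infty$.
\end{definition}

\subsection{LPCI algorithm}

Fix a window length $m\geq1$ and a smoothing parameter $\gamma\in[0,1]$, and put
\[
\bar\epsilon_k^{(h)}:=\frac1k\sum_{j=1}^k\gamma^{k-j}\hat\epsilon_j^{(h)},
\qquad
\mathcal E_s^{(h)}:=(\bar\epsilon_{s-1}^{(h)},\dots,\bar\epsilon_{s-m}^{(h)}).
\]
Each index $i=(s,h)$ with $s>m$ has a feature $\tX_i:=(\mathcal E_s^{(h)},h)$ and a response $\tY_i:=\hat\epsilon_s^{(h)}$. The forest is trained on the indices with $m<s\leq n_h$, where $n_h$ is the number of residuals that group $h$ has contributed so far. Sums over $i$ run over these indices. As in the original analysis, rows padded with dummy residuals are left out. We write $n:=\max_h n_h$, so that $n\geq\max(T,t-1)$ in both types of study.

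The forest has $K$ trees. Each partitions the feature space into rectangular leaves, and each leaf $R$ contains $N(R)\geq1$ training features. If $R_k(x)$ is the leaf of tree $k$ containing $x$, the weights
\[
w_i(x):=\frac1K\sum_{k=1}^K\frac{\ind(\tX_i\in R_k(x))}{N(R_k(x))}
\]
are non-negative and sum to one. The forest is queried at $x_*:=(\mathcal E_t^{(g)},g)$. We abbreviate $w_i:=w_i(x_*)$ and set $\hF(z):=\sum_iw_i\ind(\tY_i\leq z)$. For $p\in[0,1]$, the estimated quantile $\hQ_p$ is the smallest response of positive weight at which $\hF\geq p$. Thus
\begin{equation}\label{eq:quantile}
\hF(\hQ_p-)\leq p\leq\hF(\hQ_p).
\end{equation}
The LPCI interval is
\[
\widehat C_{t-1}(X_t^{(g)}):=\big[\hat f(X_t^{(g)})+\hQ_\beta,\ \hat f(X_t^{(g)})+\hQ_{1-\alpha+\beta}\big],
\]
where $\beta\in[0,\alpha]$ is chosen to make it as short as possible. Our theorems hold for any measurable choice of $\beta$.

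\subsection{Theory}

Limits are taken along any sequence of predictions for which $n\to\infty$, which includes the case $T\to\infty$. The parameters $G,K,m,\gamma$ stay fixed. The hypotheses (H1)--(H6) and the proofs are in Appendix~\ref{sec:proofs}. The first three hypotheses ask for a regular conditional law, weights of order $1/n$, and decaying covariances within each group. The last three are the unlisted conditions described in the introduction.

Let $F(\cdot\mid x)$ be the distribution function of a response given that its feature is $x$. Let $L$ be its Lipschitz constant in $x$, and put $F_*:=F(\cdot\mid x_*)$. The mass that $F_*$ gives to the residual interval is
\[
\Pi:=F_*(\hQ_{1-\alpha+\beta})-F_*(\hQ_\beta).
\]
Since $F(\cdot\mid x)$ is continuous, $U_i:=F(\tY_i\mid\tX_i)$ is uniform on $[0,1]$. Hence $\xi_i(u):=\ind(U_i\leq u)-u$ has mean zero for $u\in[0,1]$. We measure the spread and the fluctuation of the weighted sample by
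\[
r:=\sum_iw_i\|\tX_i-x_*\|,
\qquad
D:=\int_0^1\Big|\sum_iw_i\xi_i(u)\Big|\,du.
\]
Here $\|\cdot\|$ is the $\ell^1$ norm. If $F$ does not depend on the group label, that coordinate may be omitted from the norm throughout.

\begin{proposition}\label{prop:triangle}
Under (H1), for every realisation of the data and the forest, and every pair $(z,p)$ with $\hF(z-)\leq p\leq\hF(z)$,
\begin{equation}\label{eq:triangle}
|F_*(z)-p|\leq\sqrt{2(Lr+D)}.
\end{equation}
Consequently,
\begin{equation}\label{eq:pathwise}
\sup_z|\hF(z)-F_*(z)|\leq\sqrt{2(Lr+D)}
\qquad\text{and}\qquad
|\Pi-(1-\alpha)|\leq\sqrt{8(Lr+D)}.
\end{equation}
\end{proposition}

\begin{theorem}[Asymptotic longitudinal conditional coverage]\label{thm:long}
Under (H1)--(H6), for every $\alpha\in(0,1)$ and every group $g$,
\begin{equation}\label{eq:main}
\E\big|\Pr(\cover\mid X_t^{(g)})-(1-\alpha)\big|\leq\sqrt{8(L\,\E r+\E D)}\longrightarrow0.
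\end{equation}
In particular, the conditional coverage tends to $1-\alpha$ in probability.
\end{theorem}

\begin{theorem}[Asymptotic cross-sectional marginal coverage]\label{thm:cross}
Suppose that (H1)--(H6) hold along every sequence of predictions with $t\to\infty$. Then LPCI has asymptotic cross-sectional coverage, with $T_0$ independent of $\alpha$.
\end{theorem}

These are the conclusions of Theorems 2.4 and 2.5 of \citet{Batra}. The first bound in Eq.~\eqref{eq:pathwise} also gives their Proposition 2.3, at every point $x_*=x$ where (H5) holds.

\section{Results}

We now examine the three unlisted conditions: the coverage identity (H4), localisation (H5) and constant weights (H6). Nothing in this section is needed to prove Theorems~\ref{thm:long} and~\ref{thm:cross}.

\subsection{Data-dependent forests}

Forests used in practice choose their splits from the data, so their weights are not constant. The next two results, proved in Appendix~\ref{sec:additional}, allow any splitting rule.

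\begin{proposition}[Automatic localisation]\label{prop:local}
Assume (H1), (H2), $\gamma<1$ and $t\to\infty$. Then (H5) holds if $F$ does not depend on the group label. It also holds if the total weight on groups other than $g$ tends to zero in probability.
\end{proposition}

\begin{theorem}[Coverage with arbitrary splits]\label{thm:adaptive}
Theorems~\ref{thm:long} and~\ref{thm:cross} remain true if (H3) and (H6) are replaced by the Markov condition
\begin{equation}\label{eq:markov}
\Pr\big(\hat\epsilon_s^{(h)}\leq z\mid\hat\epsilon_1^{(h)},\dots,\hat\epsilon_{s-1}^{(h)}\big)=F(z\mid\tX_{(s,h)})
\qquad(h\in G,\ s>m).
\end{equation}
\end{theorem}

\textbf{Discussion.} When the residual series are exchangeable, $F$ can be taken to be the same for every label. For $\gamma<1$, localisation then follows from the listed hypotheses, because the factor $1/k$ in $\bar\epsilon_k^{(h)}$ drives the windows to zero. Eq.~\eqref{eq:markov} says that the window carries all the information in a group's past about its next residual. It is stronger than (H3), but leaves the dependence between groups unrestricted.

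\subsection{Counterexamples}\label{sec:examples}

\textbf{Setup.} Each example is a longitudinal study with $\hat f=0$, $\gamma=0$ and $K=1$. It satisfies every hypothesis except the one named, and $F(\cdot\mid x)$ is strictly increasing on its support. In the second and third examples, (H5) follows from Proposition~\ref{prop:local}.

For the first two examples, take a tree with one leaf and $\alpha=3/8$. Let $\Phi_1(z)=z$ and $\Phi_2(z)=z^2$ on $[0,1]$. In both examples $\hF$ converges almost surely to $(\Phi_1+\Phi_2)/2$, whose $3/8$-quantile is $1/2$. The chosen interval therefore has width at most $\hQ_1-\hQ_{3/8}\leq1/2+o(1)$. It covers an independent response of law $\Phi_1$ with probability at most $1/2+o(1)$, whereas $1-\alpha=5/8$.

\textbf{Without localisation.} Take two independent groups, where group $h\in\{1,2\}$ has covariate $h$ and i.i.d.\ responses of law $\Phi_h$. Coverage fails for group $1$.

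\textbf{Without the coverage identity.} Take one group of i.i.d.\ pairs, with $X_t$ uniform on $\{1,2\}$ and $Y_t$ of law $\Phi_j$ given $X_t=j$. Then $F(\cdot\mid x)=(\Phi_1+\Phi_2)/2$, which the forest estimates consistently. Conditional coverage nevertheless fails on the event $\{X_t=1\}$, which has probability $1/2$.

\textbf{Without constant weights.} Take one group with a constant covariate, $m=2$ and $\alpha=1/2$. Let $\zeta$ and the $S_s$ with $3\nmid s$ be independent fair signs, and put $S_{3j}:=\zeta S_{3j-1}S_{3j-2}$. Let $Y_s:=S_sA_s$, where the $A_s$ are i.i.d.\ uniform on $[0,1]$ and independent of the signs. Any two responses are independent, and so are any three consecutive ones. Hence $F(\cdot\mid x)$ is uniform on $[-1,1]$ and (H3) holds. We predict at times $t\equiv1\pmod 3$, when $Y_t$ is independent of the past, so (H4) holds.

Let the leaves be the four sign quadrants of the window. If a quadrant has fewer than $n/8$ samples, use a single leaf instead, so that (H2) holds. Given $\zeta$, the successive blocks of three responses are i.i.d. By the law of large numbers, each quadrant receives a limiting fraction $1/4$ of the samples. In the quadrant with signs $(a,b)$, the response has sign $\zeta ab$ with limiting frequency $\frac13+\frac23\cdot\frac12=\frac23$. The limiting law in each leaf thus has density $2/3$ on one half of $[-1,1]$, so either $\beta=0$ or $\beta=1/2$ gives width $3/4+o(1)$. The coverage is at most $3/8+o(1)$, whereas $1-\alpha=1/2$.

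\section{Conclusion}

Both coverage theorems for LPCI follow from the inequality $|\Pi-(1-\alpha)|\leq\sqrt{8(Lr+D)}$ and a variance bound within each group. The inequality holds for any probability weights, so it applies equally to single series and to kernel methods. The guarantees do depend on conditions beyond regularity, small weights and covariance decay. We have given settings in which two of these can be removed. The coverage identity remains an assumption, since a forest that sees only past residuals and a label cannot detect information carried by the current covariate.

\appendix
\section{Supplementary Material}

\subsection{Assumptions and proofs}\label{sec:proofs}

\begin{assumption}[Listed hypotheses]
The following hold with $\mathbb B,F,L,C,c$ independent of $n$.
\begin{itemize}
\item[(H1)] All features, including $x_*$, lie in a compact set $\mathbb B$. Each response has distribution function $F(\cdot\mid x)$ given that its feature is $x$. For $x,x'\in\mathbb B$, the function $F(\cdot\mid x)$ is continuous and $\sup_z|F(z\mid x)-F(z\mid x')|\leq L\|x-x'\|$.
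\item[(H2)] $w_i(x)\leq C/n$ for all $i$ and all $x\in\mathbb B$.
\item[(H3)] For every group $h$, all $s\neq s'$ and all $u\in(0,1)$, we have $\Cov(\xi_{(s,h)}(u),\xi_{(s',h)}(u))\leq c(|s-s'|)$, where
\[
\sigma_n^2:=\frac1n+\frac2{n^2}\sum_{j=1}^n\sum_{k=1}^jc(k)\longrightarrow0.
\]
\end{itemize}
\end{assumption}

Letting $u\to1$ in (H3) shows that $c\geq0$.

\citet{Batra} take their hypotheses from \citet{XuXie} by reference, as A.1--A.5. The current arXiv version of that paper has four assumptions, summarised in its Section 4.2. We have not been able to identify a fifth. Conditions (H1)--(H3) are our restatement of those four, without strict monotonicity of $F$ or stationarity of the covariances. We read the order bound on the weights as uniform, and write the growth condition as a sum. The extra cross-sectional assumption of \citet{Batra} is omitted. It is in fact always satisfied, by taking their bounding function to be the constant $1$.

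\begin{assumption}[Conditions used in the original proof]\leavevmode
\begin{itemize}
\item[(H4)] Coverage identity: $\Pr(\cover\mid X_t^{(g)})=\E[\Pi\mid X_t^{(g)}]$.
\item[(H5)] Localisation: $r\to0$ in probability.
\item[(H6)] Constant weights: the functions $x\mapsto w_i(x)$ are non-random.
\end{itemize}
\end{assumption}

Eq.~(8) of \citet{Batra} equates the left side of (H4) with $\Pi$ itself, which implies (H4). Our form holds whenever $F_*$ is the law of the new residual given $X_t^{(g)}$ and everything used to build the interval. Condition (H5) is what makes their term (b) vanish; in \citet{Meinshausen} it comes from shrinking leaves. Condition (H6) is used in the proof of their Proposition 2.3, where the weights are taken outside expectations and covariances.

\begin{proof}[Proof of Proposition~\ref{prop:triangle}]
Put $q:=F_*(z)$, $V_i:=F_*(\tY_i)$ and $\Psi(u):=\sum_iw_i\ind(V_i\leq u)$.
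\begin{itemize}
\item If $q<u<p$, then $\tY_i\leq z$ implies $V_i\leq u$, so $\Psi(u)\geq\hF(z)\geq p$.
\item If $p<u<q$, then $V_i\leq u$ implies $\tY_i<z$, so $\Psi(u)\leq\hF(z-)\leq p$.
\end{itemize}
In both cases $|\Psi(u)-u|\geq|p-u|$. Integrating between $p$ and $q$ gives the first inequality in
\[
\tfrac12(p-q)^2\leq\int_0^1|\Psi(u)-u|\,du\leq\sum_iw_i|V_i-U_i|+D\leq Lr+D.
\]
The second holds because $\int_0^1|\ind(V_i\leq u)-\ind(U_i\leq u)|\,du=|V_i-U_i|$, and the third is the Lipschitz bound in (H1). This proves Eq.~\eqref{eq:triangle}.

Taking $p=\hF(z)$ gives the first bound in Eq.~\eqref{eq:pathwise}. By Eq.~\eqref{eq:quantile} we may also take $z=\hQ_p$. Doing so for $p=\beta$ and $p=1-\alpha+\beta$, and adding, gives the second.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:long}]
The inequality in Eq.~\eqref{eq:main} follows from (H4), Eq.~\eqref{eq:pathwise} and Jensen's inequality. Since $r$ is bounded by the diameter of $\mathbb B$, (H5) gives $\E r\to0$. It remains to bound $\E D$.

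Let $v$ be a non-random vector with $0\leq v_i\leq C/n$. By (H3), the centred sum $\sum_sv_{(s,h)}\xi_{(s,h)}(u)$ has variance at most $C^2\sigma_n^2$ for each group $h$. Adding over the groups,
\begin{equation}\label{eq:variance}
\E\Big|\sum_iv_i\xi_i(u)\Big|\leq|G|C\sigma_n.
\end{equation}
The query $x_*$ is random, but it can select only boundedly many weight vectors. Indeed, if $\tX_i$ lies in a leaf $R$, then $1/(KN(R))\leq w_i(\tX_i)\leq C/n$, so
\begin{equation}\label{eq:leaf}
N(R)\geq n/(CK).
\end{equation}
There are at most $n|G|$ samples, so each tree has at most $CK|G|$ leaves. As $x$ varies, the vector $(w_i(x))_i$ therefore takes at most $M:=(CK|G|)^K$ values, and these are non-random by (H6). Summing Eq.~\eqref{eq:variance} over them and integrating in $u$ gives $\E D\leq M|G|C\sigma_n\to0$.
\end{proof}

The counting step serves only to allow a random query, whereas the original calculation is made at a fixed $x$. At a fixed $x$, Eq.~\eqref{eq:variance} applies directly, (H2) is needed only at that point, and $K$ may grow with $n$.

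\begin{proof}[Proof of Theorem~\ref{thm:cross}]
By the tower property, $|\Pr(\cover)-(1-\alpha)|$ is at most the bound in Eq.~\eqref{eq:main}, which does not involve $\alpha$. If no $T_0$ existed, that bound would be at least $\varepsilon$ along a sequence of predictions with $t\to\infty$. Since $n\geq t-1$, this contradicts Theorem~\ref{thm:long}.
\end{proof}

\subsection{Additional Results}\label{sec:additional}

Fix an integer $B$ with $\mathbb B\subseteq[-B,B]^{m+1}$. By (H1), the family $\{F(\cdot\mid x):x\in\mathbb B\}$ has a finite $\varepsilon$-net in the supremum norm for every $\varepsilon>0$. Its members are continuous distribution functions, so the family is tight and uniformly equicontinuous. Hence
\[
\delta_k:=\sup_x\int\min(B,|z|/k)\,dF(z\mid x)\to0,
\qquad
\omega_n:=\sup_{x,z}\big[F(z+1/n\mid x)-F(z\mid x)\big]\to0.
\]
Within each group we also have the recursion
\begin{equation}\label{eq:recursion}
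\bar\epsilon_k=\gamma\,\frac{k-1}{k}\,\bar\epsilon_{k-1}+\frac{\hat\epsilon_k}{k}.
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:local}]
Every coordinate $\bar\epsilon_k$ of a window satisfies $|\bar\epsilon_k|\leq B$. For $k>m$, Eq.~\eqref{eq:recursion} thus gives $\E|\bar\epsilon_k|\leq\gamma\,\E|\bar\epsilon_{k-1}|+\delta_k$, and so
\[
\E|\bar\epsilon_k|\leq B\gamma^{k-m}+\sum_{j=m+1}^k\gamma^{k-j}\delta_j\longrightarrow0.
\]
Therefore $\E\|\mathcal E_s^{(h)}\|\leq e_s$ for a sequence $e_s\to0$ that does not depend on $h$ or $n$. By (H2),
\[
\E\sum_{i=(s,h)}w_i\|\mathcal E_s^{(h)}-\mathcal E_t^{(g)}\|\leq\frac{C|G|}{n}\sum_{s=m+1}^ne_s+e_t\longrightarrow0.
\]
This accounts for all of $r$ except the label coordinate. In the first case that coordinate is omitted. In the second it contributes at most $2B$ times the weight on the other groups.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:adaptive}]
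Conditions (H3) and (H6) were used only to show that $\E D\to0$. Fix $u\in(0,1)$. For a box $R\subseteq[-B,B]^m$, that is, a product of intervals, put
\[
\Sigma_h(R):=\sum_{m<s\leq n_h}\ind(\mathcal E_s^{(h)}\in R)\,\xi_{(s,h)}(u).
\]
Eq.~\eqref{eq:leaf} needs only (H2), and it gives
\[
\Big|\sum_iw_i\xi_i(u)\Big|\leq\frac{CK}{n}\sum_{h\in G}\sup_R|\Sigma_h(R)|.
\]
The left side is at most $1$. By bounded convergence, it is enough to show that $\sup_R|\Sigma_h(R)|/n\to0$ in probability for each $h$.

Partition $[-B,B]$ into $2Bn^2$ intervals of length $n^{-2}$, called cells. A grid box is a box whose sides are unions of cells, and there are at most $(2Bn^2)^{2m}$ of them. By Eq.~\eqref{eq:markov}, for each fixed box $\Sigma_h(R)$ is a sum of martingale differences in the filtration of the residuals of group $h$.

For a cell $J$, let $Z(J)$ count the indices $m<k\leq n_h$ with $\bar\epsilon_k^{(h)}\in J$. Given the past of the group, Eq.~\eqref{eq:recursion} shows that this event confines $\hat\epsilon_k^{(h)}$ to an interval of length $k/n^2\leq1/n$. Its conditional probability is therefore at most $\omega_n$. So $Z(J)$ is at most $n\omega_n$ plus a sum of martingale differences.

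A sum of at most $n$ martingale differences, each bounded by $1$ in absolute value, exceeds $\lambda$ in absolute value with probability at most $2e^{-\lambda^2/(2n)}$ \citep{Azuma}. Take $\lambda=n^{2/3}$ and a union bound over the polynomially many grid boxes and cells. With probability tending to one,
\[
|\Sigma_h(R')|\leq n^{2/3}\ \text{ for all grid boxes }R',
\qquad
Z(J)\leq n\omega_n+n^{2/3}\ \text{ for all cells }J.
\]
Now let $R$ be any non-empty box, and $R'$ the smallest grid box containing it. A window in $R'\setminus R$ has some coordinate in one of the two end cells of the corresponding side of $R'$. For a given coordinate and cell $J$, this happens for at most $m+Z(J)$ windows. On the event above, therefore,
\[
\sup_R|\Sigma_h(R)|\leq n^{2/3}+2m\big(m+n\omega_n+n^{2/3}\big)=o(n).\qedhere
\]
\end{proof}

\end{document}
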